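# A Sharp Threshold for Congestion Collapse in Clustered D2D Caching Networks with Persistent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay analyses of device-to-device (D2D) caching networks usually serve each queue at a spatially averaged rate and let all clusters interfere at all times. This paper analyzes the interacting queues themselves, in an infinite Thomas cluster network with fixed-rate transmission. Cluster centers and clients are static, a request keeps its provider until it is complete, and only busy clusters interfere. Fading and the positions of interferers within a busy cluster are averaged. Stability at light load is shown to depend on one explicit parameter $\Lambda$, proportional to the cluster density, the cluster variance and the mean number of active devices. If $\Lambda<2$, all but an arbitrarily small fraction of the D2D queues are stable at a sufficiently low request rate. If $\Lambda>2$, every client has zero long-run D2D throughput, for every positive request rate, every probabilistic caching distribution and every spectrum partition. The usual dominant system already fails for $\Lambda>1$. Both phases follow from a criterion for general link-length laws, in which a link is charged the interference of a busy half-plane. For $\Lambda>2$ and request rate $\zeta\to0$, it is also shown that the fraction of requests which a queue-independent admission rule must divert to the base stations has the sharp exponent $2/(\Lambda-2)$ in $\zeta$.

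**Index Terms.** D2D communication, probabilistic caching, interacting queues, stability, phase transition.

## I. Introduction

Caching at devices is useful only if the D2D links can carry the requests that the caches attract. Amer *et al.* [1] studied this question by combining clustered geometry [2], probabilistic caching [3] and queuing theory. They gave a stability condition and optimized the caching probabilities and the spectrum partition to reduce delay.

Their analysis makes two simplifications. It uses a dominant system, in which idle clusters keep transmitting. It also serves each request at a rate averaged over the link length and the cluster locations. The resulting condition holds at small request rates for every geometry.

A link, however, is set up once per request. A request with a distant provider holds up its queue, keeps its cluster busy and slows the neighboring clusters. This paper determines when that feedback can be contained.

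### A. State of the Art and Prior Works

Dominant systems were used for interacting queues by Rao and Ephremides [4]. Zhong *et al.* [5] introduced $\varepsilon$-stability for static Poisson networks, which allows a fraction $\varepsilon$ of unstable queues. They and Yang *et al.* [6] gave sufficient conditions from a dominant system and necessary conditions from more favorable systems. These conditions do not match, and the sharper estimates in [6] rest on a mean-field approximation.

Rigorous results on the coupled dynamics exist in other settings. These include spatial birth-death networks on a compact domain [7], interference queues on a regular grid [8], and a single uplink cell, where metastability occurs [9]. The effect of heavy tails on stability at small load has been studied for Poisson hail [10].

The closest mechanism is the phase transition of the local delay, found by Baccelli and Błaszczyszyn [11] and studied further by Haenggi [12]. In a saturated network with random link lengths, the mean time to deliver a packet can be infinite. Here the same calculation gives the threshold $\Lambda=1$ of the dominant system. It does not decide what happens when idle clusters are silent.

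To our knowledge, no earlier work locates this transition for interacting queues in a static random geometry. The contributions, all for the model of Section II, are as follows.

- We prove sufficient conditions for stability and for overload whose exponents match. They apply to general link-length laws and use no mean-field approximation (Theorem 1).
- For nearest-provider delivery, we show that $\Lambda=2$ separates $\varepsilon$-stability at light load from collapse at every load. Neither caching nor spectrum partitioning moves this threshold (Theorem 2).
- For $\Lambda>2$, we find the light-traffic exponent of the diverted fraction that queue-independent admission control needs (Theorem 3). Admission policies were left as future work in [1].

The stability proof draws on Toom's idea of eroding droplets [13], Gács's hierarchical treatment of faults [14], and the nearly flat covers used in subcritical bootstrap percolation [15]. An auxiliary queuing network uses the constraint of the Fredrickson–Andersen model [16]. No theorem from these four works is invoked.

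Section II gives the model and Section III the coverage estimates. Section IV contains the main results, Section V evaluates the threshold, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Network Model

Cluster centers form a Poisson point process (PPP) $\Phi_p$ of density $\lambda_p$ in $\mathbb R^2$. The cluster at $x$ has one client, at $c_x=x+v_x$. The offsets $v_x$ are independent copies of $G\sim\mathcal N(0,\sigma^2I_2)$. Centers and offsets are fixed in time and constitute the *geometry*. We also call a cluster center a *site*.

A cluster has on average $\bar n$ providers, each active with probability $p>0$. Put $m=p\bar n$. Transmit powers are equal, fading is Rayleigh, the path loss exponent is $\alpha>2$, and noise is neglected. D2D links use their own band of width $W_d>0$. The base station (BS) queues therefore do not affect them and are not analyzed here.

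### B. Caching and Delivery Model

Each client issues requests as a Poisson process of rate $\zeta$. A request is for file $i$ with probability $q_i>0$. A provider caches this file with probability $b_i$, and not all $b_i$ vanish.

Independently for each request, the active providers of the requested file form a Gaussian PPP of mean $b_im$ about the cluster center. If there is none, the BS serves the request. Otherwise the nearest one is selected, at distance $h$ from the client. The link is *persistent*: $h$ stays fixed until the request is complete.

### C. Traffic Model

Each client has a first-in first-out D2D queue with an infinite buffer, empty at time $0$. Its length is $Q_x(t)$, and the cluster is *busy* when $Q_x(t)>0$. File sizes are independent and exponential with mean $\bar S$.

The request in service receives the rate $W_d\log_2(1+\theta)\Upsilon_x(t)$. Here $\Upsilon_x(t)$ is the probability that the signal-to-interference ratio exceeds $\theta$, given $h$, the geometry and the set of busy clusters.

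As in [1, Lemma 3], the interferers in a busy remote cluster form a Gaussian PPP of mean $m$, and its serving provider is not treated separately. The intra-cluster interferers form a PPP of mean at most $m$. The interferers and the fading are redrawn for each codeword and are averaged in $\Upsilon_x(t)$. Idle clusters are silent.

We choose units so that
$$2\sigma^2=1,\qquad W_d\log_2(1+\theta)/\bar S=1 .$$
Thus $\zeta$ is the normalized request rate, file sizes $\xi$ have mean one, and $\mathbb P(|G|>r)=e^{-r^2}$. We write $B(x,r)$ for a closed disc.

### D. Stability

A client is *stable* if, given the geometry, the variables $Q_x(t)$, $t\ge0$, are tight. Its *served fraction* is the upper limit, as $t\to\infty$, of the ratio of D2D departures to D2D arrivals. It is *overloaded* if this fraction is less than one, in which case $Q_x(t)$ grows linearly.

The *typical client* belongs to a cluster added at the origin. The network is *$\varepsilon$-stable* if this client is stable with probability at least $1-\varepsilon$.

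## III. Rate Coverage Probability

Define
$$f(z)=\frac{\theta}{\theta+|z|^\alpha},\qquad F_h(z)=m\,\mathbb E f\Big(\frac{z+G}{h}\Big).$$
The parameter that governs stability is, in physical units,
$$\Lambda=2\sigma^2\lambda_p m\int_{\mathbb R^2}f=\frac{4\pi^2\sigma^2\lambda_p\,p\bar n\,\theta^{2/\alpha}}{\alpha\sin(2\pi/\alpha)} .\tag{1}$$

**Lemma 1.** For a link of length $h$,
$$\Upsilon_x(t)=L_x(t)\exp\Big(-\sum_{y\ne x,\ y\text{ busy}}F_h(y-c_x)\Big),\qquad e^{-m}\le L_x(t)\le1.\tag{2}$$
The function $F_h$ is at most $m$ and increases with $h$. For $h\ge1$ and $|v|\le h$, we have $F_h(hz-v)\le C(1+|z|)^{-\alpha}$. Moreover, $F_h(hz-v)\to mf(z)$ uniformly in $z$ as $h\to\infty$ and $|v|/h\to0$.

*Proof.* Under Rayleigh fading, an interferer at displacement $z$ multiplies the coverage probability by $1-f(z/h)$. The probability generating functional of a PPP gives (2), with $L_x$ the intra-cluster factor. The last two claims follow from
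$$F_h(hz-v)=m\,\mathbb Ef\big(z+(G-v)/h\big),$$
since $f$ is Lipschitz and $f(z+u)\le C(1+|z|)^{-\alpha}(1+|u|)^\alpha$. ∎

The sum in (2) is almost surely finite even when all clusters are busy. To construct the dynamics, run each queue with all other clusters idle, then run it against the busy periods just obtained, and repeat. Departure times increase at each iteration and are bounded by those of the dominant system. By dominated convergence, their limits obey (2).

Let $\nu_v(r)$ be the rate of D2D requests with $h\ge r$ at a client with offset $v$.

**Lemma 2.** With $\pi_1=\sum_iq_ib_im\,e^{-b_im}>0$,
$$\zeta\pi_1e^{-(r+1+|v|)^2}\le\nu_v(r)\le\zeta e^{-r^2+2|v|r}.\tag{3}$$

*Proof.* The nearest provider is no farther than any given one, and $\mathbb P(|G-v|\ge r)\le e^{-(r-|v|)_+^2}$. This gives the upper bound. With probability $\pi_1$ there is exactly one provider. On the annulus $r\le|z-v|\le r+1$, whose area is at least $\pi$, its density is at least $\pi^{-1}e^{-(r+1+|v|)^2}$. ∎

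**Remark 1.** By the law of large numbers, $\sum_yF_h(y-c_x)=(\Lambda+o(1))h^2$ almost surely as $h\to\infty$. By (2) and (3), the mean service time in the dominant system is finite for $\Lambda<1$ and infinite for $\Lambda>1$. In the latter case, all its queues are overloaded for every $\zeta>0$.

## IV. Stability Analysis and Admission Control

### A. The Half-Plane Criterion

The first theorem allows general traffic. Given the geometry, the D2D requests form independent marked Poisson processes of finite rate, described by arbitrary functions $\nu_v$. File sizes remain exponential and independent of the link lengths.

**Theorem 1.** Let $\varepsilon>0$, and let the queues be served according to (2).

(a) For every $\gamma>\Lambda/2$ there are $v_0,c>0$ with the following property. If
$$\nu_v(r)\le c\,e^{-\gamma r^2}\quad\text{for all }r\ge0,\ |v|\le v_0,$$
then the network is $\varepsilon$-stable.

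(b) For every $0<\gamma<\Lambda/2$ there are $v_0,r_0>0$ with the following property. If, for some $r\ge r_0$ and $\omega\ge1$,
$$\nu_v(r)\ge\omega\,e^{-\gamma r^2}\quad\text{for all }|v|\le v_0,$$
then with probability at least $1-\varepsilon$ the typical client has served fraction at most $1/(2\omega)$.

The constants do not depend on the functions $\nu_v$.

*Proof.* See Appendix A for (b) and Appendix D for (a). ∎

The factor $1/2$ has a geometric meaning. A client on the edge of a large congested disc sees a busy half-plane, so a link of length $h$ takes a time of about $e^{\Lambda h^2/2}$. If such clients are overloaded, the disc can stay congested forever. Otherwise it drains from its edge.

Part (a) must make this draining work despite dense groups of clusters that never drain, heavy-tailed service times, and backlogs that grow while they wait. It rests on two lemmas, for which we need some terms.

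A *grid graph at scale $\rho$* is a subgraph of a square lattice with its edges replaced by paths. The *position* of a node is the node itself if it is a lattice point, and otherwise one end of its lattice edge. We write $u\sim u'$ if two nodes are equal or adjacent. A *mesh of order $\ell$* consists of $\ell$ rows and $\ell$ columns of the lattice, cut to the rectangle bounded by the outermost ones, with parallel lines at least $10\rho$ apart.

Given $\rho_0$, put
$$N_j=\lceil\rho_j^{1/10}\rceil,\qquad\rho_{j+1}=N_j\rho_j,\qquad v_0=\sqrt{\rho_0}.$$

**Lemma 3.** Let $\delta,\varepsilon\in(0,1)$. There is $\eta>0$ such that, for all large $\rho_0$, the following holds with probability at least $1-\varepsilon$, where $K_0=(\Lambda+\delta)\eta^2\rho_0^2$. For each $j\ge0$ there is a grid graph at scale $\rho_j$ whose nodes, called *$j$-cells*, are labeled by finite sets of sites, such that:

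- **(C1)** A $j$-cell has at most $\rho_j^3$ sites, all within $2\rho_j$ of its position.
- **(C2)** A $(j+1)$-cell $C$ is the union of a connected family $\mathcal F(C)$ of at most $\rho_j^{1.3}$ $j$-cells. This family contains a mesh of order at least $N_j/100$. If $C'\sim C$, every $u'\in\mathcal F(C')$ satisfies $u'\sim u$ for some $u\in\mathcal F(C)$.
- **(C3)** Every site $x$ of a cell has $|v_x|\le v_0$ and $\sum_yF_h(y-c_x)\le(\Lambda+\delta)h^2+K_0$ for all $h$.
- **(C4)** If $C'\sim C$ are $j$-cells, $x\in C'$ and $h\le\eta\rho_j$, then
$$\sum_{y\notin C}F_h(y-c_x)\le(\Lambda/2+2\delta)h^2+K_0.$$
- **(C5)** There are $j$-cells $C_j$ containing the origin, with $C_j\in\mathcal F(C_{j+1})$ for all $j$.

*Proof.* See Appendix B. ∎

By (C4), a mostly idle cell lets itself and its neighbors drain. This motivates an *auxiliary network* on a connected grid graph $\mathcal F$ at scale $\rho$ with $n$ nodes.

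In slot $i$, node $u$ receives a disturbance $Z_u(i)\in\{0,1,2,\dots\}$. Two pairs $(u,i)$ are *separated* if their positions are more than $4\rho$ apart or their slots differ by more than $2$. The disturbances are functions of a family of independent variables, and separated pairs use no common variable.

The queues $X_u$ start from zero. Node $u$ is *ready* in slot $i$ if $X_u(i)=Z_u(i)=0$, and
$$X_u(i+1)=\begin{cases}(X_u(i)-1)_+&\text{if }Z_u(i)=0\text{ and some }u'\sim u\text{ is ready},\\ X_u(i)+2+Z_u(i)&\text{otherwise.}\end{cases}\tag{4}$$
A slot is *quiet* if all nodes are ready.

**Lemma 4.** For each $\kappa\in(0,1]$ there are $C_0<\infty$ and $c_0\in(0,1)$ with the following property. Suppose that $\mathbb EZ_u(i)^{1+\kappa}\le\mu\le e^{-C_0n}$ for all $u,i$. Let $\tau\ge1/\mu$ be an integer, and let $\mathcal F$ contain a mesh of order at least $C_0(\ln\tau/\ln(1/\mu))^{0.64}$. Then:

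(a) Each slot $i<2\tau$ is quiet with probability at least $1-\mu^{c_0}$.

(b) For $2\mu^{c_0}\le\varepsilon'\le1$, the probability that more than $\varepsilon'\tau$ slots of $[\tau,2\tau)$ are not quiet is at most $\tau^{-c_0}/\varepsilon'^2$.

*Proof.* See Appendix C. ∎

### B. The Collapse Threshold

**Theorem 2.** Consider nearest-provider delivery in the model of Section II.

(a) If $\Lambda<2$, then for every $\varepsilon>0$ there is $\zeta_0>0$, independent of the popularities and caching probabilities, such that the network is $\varepsilon$-stable for all $\zeta\le\zeta_0$.

(b) If $\Lambda>2$, then for every $\zeta>0$ and all caching probabilities, almost surely every client has served fraction zero.

*Proof.* For (a), choose $\gamma\in(\Lambda/2,1)$. By (3),
$$\nu_v(r)\le\zeta e^{v_0^2/(1-\gamma)}e^{-\gamma r^2}\quad\text{for }|v|\le v_0,$$
so Theorem 1(a) applies for small $\zeta$.

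For (b), choose $\gamma\in(1,\Lambda/2)$. By (3), for any $\varepsilon$ and $\omega$ the hypothesis of Theorem 1(b) holds for all large $r$. The typical client thus has served fraction zero almost surely. Campbell's formula extends this to all clients. ∎

**Remark 2.** The bandwidth $W_d$ only sets the unit of time, so (b) holds for every spectrum partition. The condition in [1, Proposition 1] concerns queues served at averaged rates. Theorem 2(b) shows that it does not carry over to persistent links. For $1<\Lambda<2$, the dominant system of Remark 1 errs in the opposite direction.

### C. Admission Control

An *admission rule* diverts a cache hit to the BS with a probability that may depend on the file, the link length and the offset, but not on the queues. Let $d_\zeta(v)$ be the probability that a request is a diverted hit. A family of rules indexed by $\zeta$ *has exponent $a$* if, for every fixed $v_0$,
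$$\sup_{|v|\le v_0}d_\zeta(v)\le\zeta^{a-o(1)}\quad\text{as }\zeta\to0.$$

**Theorem 3.** In the model of Section II, let $\Lambda>2$ and $a^*=2/(\Lambda-2)$.

(a) For $0<a<a^*$, the rule that diverts all hits with $h^2>a\ln(1/\zeta)$ has exponent $a$. Under it, the typical client is stable with probability tending to one as $\zeta\to0$.

(b) Under any family of rules with exponent $a>a^*$, the typical client is overloaded with probability tending to one as $\zeta\to0$.

*Proof.* In (a), the exponent follows from (3). Choose $\gamma>\Lambda/2$ with $a(\gamma-1)<1$. By (3), the admitted traffic satisfies
$$\sup_re^{\gamma r^2}\nu_v(r)\le\zeta^{1-a(\gamma-1)-o(1)}\to0$$
uniformly in $|v|\le v_0$. Apply Theorem 1(a).

In (b), choose $a'\in(a^*,a)$ and $\gamma<\Lambda/2$ with $a'(\gamma-1)>1$. Put $r^2=a'\ln(1/\zeta)$. For small $\zeta$ and $|v|\le v_0$, the admitted traffic satisfies
$$\nu_v(r)\ge\zeta\big(\pi_1e^{-(r+1+v_0)^2}-\zeta^{a-o(1)}\big)=\zeta^{1+a'+o(1)}\ge e^{-\gamma r^2}.$$
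Apply Theorem 1(b). ∎

## V. Numerical Results

For $\alpha=4$, (1) reads $\Lambda=\pi^2\sigma^2\lambda_pp\bar n\sqrt\theta$. The table evaluates this formula for the values $\lambda_p=50\ \mathrm{km}^{-2}$, $\bar n=20$ and $\theta=0$ dB used in [1]. No simulation is involved.

| $p$ | $\Lambda$ at $\sigma=10$ m | $\sigma$ at which $\Lambda=1$ | $\sigma$ at which $\Lambda=2$ |
|---|---|---|---|
| 0.2 | 0.20 | 22.5 m | 31.8 m |
| 0.5 | 0.49 | 14.2 m | 20.1 m |
| 1.0 | 0.99 | 10.1 m | 14.2 m |

The default value $\sigma=10$ m of [1] lies below the threshold, but moderately wider clusters lie above it. For example, $\sigma=30$ m and $p=0.5$ give $\Lambda\approx4.44$ and $a^*\approx0.82$.

## VI. Conclusion

In the persistent-link model, a clustered D2D caching network is $\varepsilon$-stable at light load if $\Lambda<2$ and collapses at every load if $\Lambda>2$. Probabilistic caching and spectrum partitioning cannot prevent the collapse. A lower access probability, a lower decoding threshold or a cap on the link length can prevent it at light load.

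The case $\Lambda=2$ remains open. The proofs give no practical estimate of $\zeta_0$ or of the time at which collapse begins. They also do not address the mean delay in the stable phase.

## Appendix A: Proof of Theorem 1(b)

Choose $v_0$ so that $\pi_0=1-e^{-v_0^2}$ satisfies $\pi_0>1-\varepsilon/2$ and $\pi_0\Lambda/2>\gamma$. Let $\mathcal A$ be the set of sites in $B(0,r^2)$ with offset at most $v_0$. It contains the origin with probability $\pi_0$.

Tile the plane by squares of area $r$. By Chernoff's bound, with probability tending to one as $r\to\infty$, each square inside $B(0,r^2)$ holds at least $(1-r^{-1/4})\pi_0\lambda_pr$ sites of $\mathcal A$.

Rescale by $1/r$ about any $x\in\mathcal A$. The disc becomes a disc of radius $r$ containing $x$, and the squares have side $r^{-1/2}$. Lemma 1 and a Riemann sum give, uniformly in $x\in\mathcal A$ and for large $r$,
$$\sum_{y\in\mathcal A\setminus\{x\}}F_r(y-c_x)\ge(\pi_0\Lambda/2-o(1))r^2\ge\gamma r^2+1 .$$

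Fix such a geometry. While all of $\mathcal A$ is busy, a request at $x\in\mathcal A$ needs a time of at least
$$s=\xi e^{\gamma r^2+1}\mathbf 1\{h\ge r\}.$$
By hypothesis, $\nu_{v_x}(0)\,\mathbb Es\ge2\omega$.

For an integer $n$, let $a_1<a_2<\cdots$ be the arrival times at $x$ after time $n$, with corresponding values $s_1,s_2,\dots$. Let $E_n$ be the event that, at every $x\in\mathcal A$, we have $a_2<n+1$, the first of these requests has size greater than $2$, and
$$\sum_{i=2}^k\big(s_i-(a_{i+1}-a_i)\big)>0\quad\text{for all }k\ge2.$$
These are finitely many independent random walks with positive drift, so $\mathbb P(E_0)>0$. By ergodicity of the arrivals, some $E_n$ occurs almost surely.

On $E_n$, all of $\mathcal A$ is busy during $[n+1,n+2]$, since service rates are at most one. Suppose that a queue of $\mathcal A$ later empties. Consider the first to do so, at the departure of its $k$-th request, $k\ge2$. This departure occurs no earlier than $n+2+\sum_{i=2}^ks_i>a_{k+1}$, a contradiction.

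Hence $\mathcal A$ stays busy forever. By the strong law of large numbers, each of its queues has served fraction at most $1/(2\omega)$. ∎

## Appendix B: Proof of Lemma 3

We choose $\eta$ small and then $\rho_0$ large. The symbol $o(1)$ denotes a quantity that these choices make arbitrarily small, uniformly in $j$. Constants $C_\eta$ may depend on $\eta$ but not on $\rho_0$ or $j$.

Put $g=\eta^2$ and $\Gamma_j=g\rho_j\mathbb Z^2$. The faces of $\Gamma_j$ are called $j$-squares.

### 1) Good vertices

A vertex $w\in\Gamma_0$ is *good* if $B(w,\rho_0)$ holds at most $\rho_0^3$ sites, all with offset at most $v_0$. A vertex $w\in\Gamma_{j+1}$ is *good* if:

- each $j$-square in $B(w,5\rho_{j+1})$ holds $(1\pm\eta)\lambda_p(g\rho_j)^2$ sites; and
- any two bad vertices of $\Gamma_j$ in $B(w,3\rho_{j+1})$ are within $10\rho_j$ of each other.

Whether $w\in\Gamma_j$ is good depends only on the sites in $B(w,5\rho_j)$ and their offsets. It is bad with probability at most $1/\rho_j$. For $j=0$ this follows from the Poisson and Gaussian tails. The induction step is
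$$C_\eta N_j^2e^{-\rho_j^2/C_\eta}+C_\eta N_j^4\rho_j^{-2}\le1/\rho_{j+1}.$$

Thus, with probability at least $1-C_\eta\sum_j\rho_j^{-1}\ge1-\varepsilon$, no $\Gamma_j$ has a bad vertex within $11\rho_j$ of the origin. We work on this event.

### 2) Growing a disc past a hole

In this step the unit of length is $\rho_j$, and $N=N_j$. Let $w\in\Gamma_{j+1}$ be good. Let $o$ be a bad vertex of $\Gamma_j$ in $B(w,3N)$, or a point at distance $4N$ from $w$ if there is none. The *hole* $O$ is the open disc of radius $11$ about $o$. It contains all bad vertices in $B(w,3N)$.

Put $\ell_0=1/\eta$, $\ell_1=\ell_0e^{\pi/\eta^2}$ and $r_*=11+2\ell_1$. Let $R_w=N+11+r_*$ if $N-r_*<|w-o|<N+11$, and $R_w=N$ otherwise. Then $B(w,R_w)$ either misses $O$ or contains $B(o,r_*)$. Define
$$U(w)=B(w,R_w)\setminus O.$$
A *core* is a disc of radius $N/8$ in $B(w,N)$ that misses $O$.

**Claim.** There is an increasing sequence of at most $C_\eta N$ regions, from any core to $U(w)$, with the following properties.

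- **(R1)** If $U\subset U'$ are consecutive, each point of $U'$ is within $g$ of $U$. Each vertex of $\Gamma_j\cap U'$ is joined to $\Gamma_j\cap U$ by at most three lattice steps within $\Gamma_j\cap U'$.
- **(R2)** For each region $U$, each $u\in U$ and each $h\le\eta N$, there is a disc $D$ of radius at least $h/(8\eta)$ with $\operatorname{dist}(u,D)\le\eta h$ and $D\setminus O\subset U$. Moreover, either $D$ misses $O$ or $|u-o|\ge1/\eta$.

*Construction.* Interpolate centers and radii linearly to obtain increasing discs $D_t$ from the core to $B(w,R_w)$. If they all miss $O$, they are the regions. Otherwise, follow them up to the disc $D_*$ that is externally tangent to $O$.

Let $D(\ell,\psi)$ be the disc of radius $\ell$ externally tangent to $O$ at angle $\psi$, measured about $o$ from the contact point of $D_*$. Note that $D(\ell,0)\subset D_*$ for $\ell\le N/8$. Continue with the regions
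$$U^\varphi=D_*\cup\bigcup\big\{D(\ell,\psi):\ \ell\ge\ell_0,\ |\psi|+\eta^2\ln(\ell/\ell_0)\le\varphi\big\},\qquad0\le\varphi\le\pi .$$
The added discs lie in $B(o,r_*)$. The region $U^\pi$ contains the annulus $11\le|z-o|\le11+2\ell_0$. Finish with the regions $U^\pi\cup(D_t\setminus O)$ for the remaining $t$. The last of these is $U(w)$.

*Proof of (R2).* If $u$ lies in a disc $D_t\subset U$ that misses $O$, take that disc. If $u$ lies outside $U^\pi$ in the last phase, take the current $D_t$; in this case $|u-o|\ge1/\eta$.

Otherwise $u$ lies in an added disc $D(\ell,\psi)$. Put $\ell'=h/(8\eta)\le N/8$. If $\ell'\le\ell$, take $D(\ell,\psi)$. If not, move $\psi$ toward zero by $\min\{|\psi|,\eta^2\ln(\ell'/\ell)\}$, obtaining $\psi'$. The disc $D(\ell',\psi')$ is either an added disc or a subset of $D_*$. It contains the corresponding rotation of $u$ about $o$. Since $|u-o|\le3\ell$, its distance from $u$ is at most
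$$3\ell\eta^2\ln(\ell'/\ell)\le3\eta^2\ell'\le\eta h .$$

*Proof of (R1).* Discretize $t$ and $\varphi$ so that each disc used in a region differs from a disc of the preceding region by at most $g$, counting the change of center plus the change of radius. Here the discs $D(\ell,0)\subset D_*$ count as discs of every $U^\varphi$. This needs at most $C_\eta N$ regions, and gives the first assertion.

A lattice point at distance at least $2g$ from the center of a disc has a neighbor that is at least $g/3$ closer to that center. Three such steps lead into the preceding disc. In the last phase, new points lie outside the annulus, so neither these steps nor the nearest points of the preceding disc meet $O$. This proves the claim.

### 3) Cells

For each good $w\in\Gamma_j$ we define a cell $K_j(w)$. For neighboring good vertices $w,w'$ we define a path of length at most $P_j$ from $K_j(w)$ to $K_j(w')$, all of whose cells are subsets of $K_j(w)\cup K_j(w')$.

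At level $0$, $K_0(w)$ is the set of sites in $B(w,\rho_0)$, and the paths are single edges.

For a region $U$, let $\langle U\rangle$ be the family of cells $K_j(w)$, $w\in\Gamma_j\cap U$, together with the paths between neighbors. The lattice points of a disc are connected, so $\langle U\rangle$ is connected by (R1). Let $K_{j+1}(w)$ be the cell with family $\langle U(w)\rangle$.

Neighboring good vertices $w,w'\in\Gamma_{j+1}$ have a common core. Indeed, consider three discs of radius $N/8$ centered at equally spaced points of the circle of radius $N/2$ about $w$. Each of the two holes meets at most one of them.

Take the two sequences of regions that start from this core. For consecutive regions $U\subset U'$, pass from $\langle U\rangle$ to $\langle U'\rangle$ by repeatedly adding all nodes of $\langle U'\rangle$ adjacent to the current family. By (R1), at most $4P_j$ additions suffice. Each family obtained is a $(j+1)$-cell. Joining the two sequences at the core gives the path from $K_{j+1}(w)$ to $K_{j+1}(w')$.

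We get $P_{j+1}\le C_\eta N_jP_j$, and hence $P_j\le\rho_j^{1.05}$. A family therefore has at most $C_\eta N_j^2P_j\le\rho_j^{1.3}$ members. Its core supplies the required mesh. By induction,
$$K_j(w)\subset B(w,(1+g)\rho_j).$$
With the site counts of step 1, this gives (C1) and (C2). Property (C5) holds with $C_j=K_j(0)$. From now on we retain only cells contained in $\bigcup_jC_j$, which preserves these properties.

We also need a filling property. In each $j$-square inside $B(w,\rho_j)$, the cell $K_j(w)$ omits at most $f_j\lambda_p(g\rho_j)^2$ sites, where
$$f_0=0,\qquad f_{j+1}=f_j+C_\eta N_j^{-2}.$$
To see this, split a $(j+1)$-square into $j$-squares. At most $C_\eta$ of them have a corner in the hole. To each of the others, apply the induction hypothesis at one of its corners. For large $\rho_0$, we have $f_j\le\eta$ for all $j$.

### 4) Interference

Let $x$ be a site of a retained cell. At every level $j$, it belongs to some $K_j(w)$ with $w$ good. Hence $|v_x|\le v_0$, and for every $j$ the $j$-squares in $B(x,3\rho_{j+1})$ have the counts of step 1. In particular, $B(x,r)$ holds at most $Cr^2$ sites for all $r\ge\eta\rho_0$, with $C$ independent of $\eta$.

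Let $h\in[\eta\rho_j,\eta\rho_{j+1}]$ and $L=\eta^{-1/4}$. The $j$-squares have side at most $\eta h$. By Lemma 1, any union $\Omega$ of $j$-squares meeting $B(x,Lh)$ satisfies
$$\sum_{y\in\Omega}F_h(y-c_x)=h^2\Big(\lambda_pm\int_{(\Omega-x)/h}f+o(1)\Big).\tag{5}$$
This remains true if at most $\eta\lambda_p(g\rho_j)^2$ sites are omitted from each square. The sites outside $B(x,Lh)$ contribute $O(L^{2-\alpha})h^2$.

The full sum is therefore at most $(\Lambda+\delta)h^2$ for $h\ge\eta\rho_0$. By monotonicity it is at most $K_0$ for smaller $h$. This proves (C3), and (C4) at level $0$.

Now let $x\in C'\sim C$ at level $j+1$. For $h\le\eta\rho_j$, (C4) follows from (C2) and induction. Return to the unit $\rho_j$, and let $\eta\le h\le\eta N$.

Both families lie between $\langle U\rangle$ and $\langle U'\rangle$, for equal or consecutive regions $U\subset U'$. So $x$ is within $1+2g$ of some $u\in U$. Take $D$ from (R2), and increase its radius by $1-4g$ to obtain $D^+$. Then
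$$\operatorname{dist}(x,D^+)\le\eta h+6g\le7\eta h .$$
Since its radius is at least $h/(8\eta)$, the disc $D^+$ covers half of $B(x,Lh)$ up to an area $o(1)h^2$.

Every $j$-square meeting $D^+$ lies in $B(w,1)$ for some $w\in\Gamma_j\cap D$. If $w\notin O$, then $K_j(w)\subset C$ and the filling property applies.

The remaining squares lie in $B(o,12)$, and they occur only when $|u-o|\ge1/\eta$. Since $f(z)\le C|z|^{-2}$, they contribute $O(\eta^2)$ to the integral in (5). Hence
$$\sum_{y\in C}F_h(y-c_x)\ge(\Lambda/2-\delta)h^2$$
in the original units. Subtracting this from (C3) gives (C4). ∎

## Appendix C: Proof of Lemma 4

For connected $S\subset\mathcal F$, let $X^{S,s}$ be the process (4) run on $S$ alone, started from zero at time $s$. The recursion is monotone, which gives the following *comparison*. If $S'\subset S$ and $X^{S,s}$ vanishes on $S'$ at a time $t\ge s'$, then $X^{S,s}\le X^{S',s'}$ on $S'$ from time $t$ on.

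Put $\beta=\kappa/6$, and choose an integer $d$ with $\chi=3^{1/d}-1\le\beta/3$. Set
$$K=4d+9,\quad m_0=\lceil2K/\beta\rceil,\quad y_0=\mu^{-1/(2K)},\quad y_{k+1}=y_k^{1+\chi},\quad w_k=y_k^{1-\beta}.$$
Let $M_k=2$ if $d$ divides $k$, and $M_k=1$ otherwise. Define mesh orders by $\ell_0=1$ and $\ell_{k+1}=M_k\ell_k+m_0$.

Over $d$ steps, $\ln y_k$ triples, while $\ell_k$ doubles up to an additive constant. Since $\log_32<0.64$,
$$\ell_k\le C(\ln y_k/\ln y_0)^{0.64}.\tag{6}$$
Taking $C_0$ large makes $(\ln y_0)/n$ as large as needed below.

Consider any window of at most $3y_{k+2}$ slots. By Markov's inequality, the expected number of pairs $(u,i)$ in it with $Z_u(i)>w_k$ is at most
$$3n\mu\,y_{k+2}\,w_k^{-1-\kappa}\le y_k^{-3\beta}.\tag{7}$$

Let $E_k(S,s)$ be the event that $Z\le w_k$ on $S$ during the $\lfloor y_k\rfloor$ slots starting at $s$, and that $X^{S,s}$ is nonzero at the end of each of them. Let $p_k$ be the supremum of its probability over all $s$ and all connected $S$ containing a mesh of order $\ell_k$. We prove by induction:

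- **(I)** $p_k\le y_k^{-K}$.
- **(II)** For such $S$ and $0\le t-s\le2y_{k+1}$, slot $t$ fails to be quiet for $X^{S,s}$ with probability at most $y_0^{-2\beta}$.

For $k=0$, (I) holds because $p_0\le n\mu$.

### 1) Statement (I) up to index $k$ implies (II) at index $k$

Suppose slot $t$ is not quiet. Let $t'\le t$ be the last time at which $X^{S,s}=0$. Then slot $t'$ has a nonzero disturbance.

If $t-t'\ge y_0$, then $y_i\le t-t'\le2y_{i+1}$ for some $i\le k$. Either a disturbance in the last $2y_{i+1}$ slots exceeds $w_i$, or $E_i(S,t')$ occurs. The total probability is at most
$$2n\mu y_0+\sum_{i\le k}\big(y_i^{-3\beta}+3y_{i+1}y_i^{-K}\big)\le y_0^{-2\beta}.$$

### 2) A recursion for $p_{k+1}$

Write $y=y_k$ and $M=M_k$. Let $S$ contain a mesh of order $\ell_{k+1}$. Shift time so that $s=0$, and write $X=X^{S,0}$. We show that $E_{k+1}(S,0)$ forces one of four unlikely events in the first $\lfloor y_{k+1}\rfloor$ slots.

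*Many large disturbances.* By (7) and independence, the probability of $m_0$ pairwise separated pairs with $Z>w_k$ is at most $y^{-3\beta m_0}\le y^{-6K}$.

Otherwise, the positions of all such disturbances lie in fewer than $m_0$ discs of radius $4\rho$. Each disc meets at most one row and one column of the mesh. Deleting these leaves a mesh of order $M\ell_k$ on which $Z\le w_k$ throughout.

*Failure of all submeshes.* Split each mesh of order $M\ell_k$ into $M^2$ meshes of order $\ell_k$, mutually at least $10\rho$ apart. Say that a submesh $S'$ fails if $E_k(S',t)$ occurs for some $0\le t<\lfloor y_{k+1}\rfloor$.

The $M^2$ failures are independent, and there are at most $2^n$ meshes. The probability that all parts of some mesh fail is thus at most $2^n(y_{k+1}p_k)^{M^2}$. Outside this event and the previous one, there is a mesh $S_0$ of order $\ell_k$ for which the zeros of $X^{S_0,0}$ have gaps at most $y$.

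*Excess total disturbance.* Put $w=w_{k+1}\le y^{1-\beta/2}$ and $\bar Z(i)=\min\{w,\max_uZ_u(i)\}$. Since $\mathbb E\bar Z(i)\le1/2$, we have $\mathbb Ee^{\bar Z(i)/w}\le e^{1/w}$. Hölder's inequality over the three residue classes of $i$ modulo $3$, followed by Markov's inequality, gives
$$\mathbb P\Big(\sum_{i<t}\bar Z(i)>t+y\text{ for some }t\le y_{k+1}\Big)\le y_{k+1}e^{-y/(3w)}\le y^{-6K}.$$
Outside this event, on $E_{k+1}(S,0)$,
$$X_u(t)\le4t\qquad\text{for }u\in S,\ y\le t\le y_{k+1}.\tag{8}$$

*Failure of all recovery attempts.* For each possible $S_0$, fix a chain $S_0\subset S_1\subset\dots\subset S$ in which $S_{r+1}$ adds one node $u_r$ adjacent to $S_r$.

An attempt starts at an integer time $t_0\ge y$ and uses the times $t_r=10^rt_0$. Let $H_r$ be the number of slots in $[t_{r+1},t_{r+2})$ that are not quiet for $X^{S_r,t_r}$, plus the sum of $Z_{u_r}$ over this interval. The attempt *succeeds* if $H_r\le t_{r+1}$ for all $r$. By (II) and Markov's inequality, it fails with probability at most
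$$9n(y_0^{-2\beta}+\mu)\le y_0^{-\beta}.$$

Suppose that none of the first three events occurs and that an attempt for $S_0$ succeeds. We claim that $X$ vanishes on $S_r$ at some time in $[t_r,t_{r+1}]$. For $r=0$, this follows from the bound on the gaps and from comparison.

Assume the claim for $r$, and put $t=t_{r+1}$. From time $t$ on, $X\le X^{S_r,t_r}$ on $S_r$. Hence in at least $8t$ of the next $9t$ slots, all of $S_r$ is ready and $Z_{u_r}=0$. In each of these slots, $X_{u_r}$ either is zero or decreases by one.

By (8), $X_{u_r}(t)\le4t$, and the other slots add at most $3H_r\le3t$. So $X_{u_r}=0$ at the start of one of these $8t$ slots, which proves the claim. Thus $X$ returns to zero by time $10^nt_0$, contradicting $E_{k+1}(S,0)$.

We use the starting times $10^{(n+1)i}\lceil y\rceil$ for $0\le i<J$, where
$$J=\Big\lfloor\frac{\chi\ln y}{(n+1)\ln10}\Big\rfloor .$$
These attempts are independent and end by $y_{k+1}$. The probability that they all fail, for some choice of $S_0$, is at most $2^ny_0^{-\beta J}$. This is at most $y^{-6K}$, because $(\ln y_0)/n$ is large.

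Combining the four bounds,
$$p_{k+1}\le3y_k^{-6K}+2^n(y_{k+1}p_k)^{M_k^2}.\tag{9}$$

### 3) Closing the induction

Let $d$ divide $k$, and put $y=y_k$. We have $2^n\le y/2$ and $y_{k+i}\le y^3$ for $i\le d$. By (9), $p_{k+1}\le y^{13-4K}$. Each of the next $d-1$ steps loses a factor of at most $y^4$. Hence
$$p_{k+i}\le y^{9+4d-4K}=y^{-3K}\le y_{k+i}^{-K},\qquad1\le i\le d.$$
This proves (I) and (II) for all indices.

### 4) Conclusion

Choose $k\ge0$ with $y_{k+1}<\tau\le y_{k+2}$. By (6), $\mathcal F$ contains a mesh of order $\ell_{k+1}$. Put $c_0=\min\{\beta/K,\chi/3\}$. Since $y_0^{-2\beta}=\mu^{\beta/K}$, part (a) follows from (II).

For (b), use (7) and (I). Outside an event of probability at most $y_k^{-3\beta}+2\tau y_k^{-K}$, the zeros of $X^{\mathcal F,0}$ have gaps at most $y_k$ up to time $2\tau$. By comparison, a slot $t\ge\tau$ that is not quiet is then also not quiet for $X^{\mathcal F,t-\lfloor y_k\rfloor}$.

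The indicators of the latter events have mean at most $\varepsilon'/2$. They are independent at lags greater than $y_k+2$. By Chebyshev's inequality, their sum exceeds $\varepsilon'\tau$ with probability at most
$$12y_k/(\varepsilon'^2\tau)\le12y_k^{-\chi}/\varepsilon'^2.$$
Since $y_k\ge\sqrt\tau$, (b) follows. ∎

## Appendix D: Proof of Theorem 1(a)

### 1) Parameters

Choose $\delta\in(0,1)$ and $\kappa\in(0,1]$ such that $\gamma_1=\Lambda/2+3\delta$ satisfies $(1+\kappa)\gamma_1<\gamma$. Take $\eta$ from Lemma 3 and $C_0,c_0$ from Lemma 4. Set
$$T_j=2^{\lceil\rho_j^{3/2}\rceil},\quad\tau_j=\frac{T_{j+1}}{T_j},\quad\varepsilon_j=\rho_{j+1}^{-4},\quad s_j=\sum_{i<j}\varepsilon_i,\quad\mu_j=T_j^{-\min\{c_0,\kappa\}/2}.$$
Put $\Theta_0=0$ and $\Theta_{j+1}=2\varepsilon_jT_{j+1}$. Define $R_j$ by $e^{\gamma_1R_j^2}=T_j$, so that $R_{j+1}=O(\rho_j^{0.825})$. For large $\rho_0$ and all $j$,
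$$R_{j+1}\le\eta\rho_j,\quad\varepsilon_j\tau_j\ge1,\quad17\varepsilon_j\rho_{j+1}^3<1,\quad\varepsilon_j\ge2\mu_j^{c_0},\quad s_j\le\frac{\delta}{20(\Lambda+1)}.$$

Every family $\mathcal F(C)$ of $j$-cells also meets the size requirements of Lemma 4, with $\mu=\mu_j$ and $\tau=\tau_j$. Indeed, $n\le\rho_j^{1.3}$, while $\ln(1/\mu_j)$ has order $\rho_j^{1.5}$. The required mesh order is $O(N_j^{1.5\times0.64})=o(N_j)$.

Fix such a $\rho_0$ and a geometry as in Lemma 3. All probabilities below are conditional on this geometry. At negative times there are no arrivals and all queues are empty. A *$j$-slot* is an interval $[iT_j,(i+1)T_j)$.

### 2) Backlog and credit

Give each request two tokens. It loses one when its service starts and the other when it departs. Define the backlog
$$V_x(t)=\sum_{\text{requests present}}e^{\gamma_1h^2}\big(2e^{2K_0+m}\cdot\text{residual size}+\text{number of tokens}\big).$$
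At slot boundaries we use left limits. Two facts follow from this definition and (2).

- If $V_x\le T_j$, all requests present have $h\le R_j$.
- If the sum in (2) is at most $\gamma_1h^2+2K_0$, then $V_x$ decreases at rate at least $2$.

For a slot $I$, let $A_x(I)$ be the backlog brought by arrivals. Define the *credit*
$$\Delta_x(I)=V_x(\text{start})+A_x(I)-V_x(\text{end})+\text{idle time of }x\text{ in }I .$$
It is nonnegative and additive over slots.

### 3) Disturbances

A $0$-slot is *regular* for $x$ if it has no arrival at $x$. For a $j$-slot $I$, put $z^j_x(I)=0$ if $I$ is regular, and $z_x^j(I)=1+\lceil4A_x(I)/T_j\rceil$ otherwise. A $(j+1)$-slot is regular if the sum $\Sigma$ of $z_x^j$ over its $j$-slots is at most $\varepsilon_j\tau_j$. By induction,
$$A_x(I)\le\big(s_j+z_x^j(I)/4\big)T_j.\tag{10}$$

For a $0$-cell $C$, put $Z_C^0(I)=\max_{x\in C}z_x^0(I)$.

For a $(j+1)$-cell $C$ and a $(j+1)$-slot $I$, let $I^-$ be the preceding $(j+1)$-slot. Run (4) on $\mathcal F(C)$ with disturbances $Z^j$, from zero at the start of $I^-$. Call this the *test process* of $(C,I)$. It *fails* if more than $\varepsilon_j\tau_j$ of the $j$-slots in $I$ are not quiet. Put
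$$Z_C^{j+1}(I)=\max\Big\{\max_{x\in C}z_x^{j+1}(I),\ \mathbf 1\{\text{the test process fails}\}\Big\}.$$

By induction, $Z_C^j(I)$ depends only on arrivals at sites of $C$ during $I$ and the two preceding $j$-slots. With (C1), this gives the independence required by Lemma 4.

We claim that, if the constant $c$ of Theorem 1(a) is small enough, then
$$\mathbb E\,Z_C^j(I)^{1+\kappa}\le\mu_j\quad\text{for all }j,\ C,\ I.\tag{11}$$

At level $0$, we have $z_x^0\le2A_x$, and $A_x$ is compound Poisson. Since $(1+\kappa)\gamma_1<\gamma$, the hypothesis on $\nu_v$ gives $\mathbb EA_x^{1+\kappa}=O(c)$, uniformly in $|v_x|\le v_0$. So (11) holds for small $c$.

Assume (11) at level $j$. Then $\mathbb E\Sigma\le\varepsilon_j\tau_j/2$. On an irregular $(j+1)$-slot, (10) gives
$$z_x^{j+1}\le3+\Sigma/\tau_j\le8\,|\Sigma-\mathbb E\Sigma|/(\varepsilon_j\tau_j).$$
The terms of $\Sigma$ are independent. The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum U_i|^a\le2\sum\mathbb E|U_i|^a$ for independent centered $U_i$ and $1\le a\le2$. It yields
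$$\mathbb E(z_x^{j+1})^{1+\kappa}\le512\,\varepsilon_j^{-2}\tau_j^{-\kappa}.$$
Together with Lemma 4(b),
$$\mathbb E(Z_C^{j+1})^{1+\kappa}\le\varepsilon_j^{-2}\big(512\rho_{j+1}^3\tau_j^{-\kappa}+\tau_j^{-c_0}\big)\le\mu_{j+1}.$$
The last inequality holds for large $\rho_0$, because $\tau_j=T_{j+1}^{1-o(1)}$. This proves (11).

### 4) Ready cells provide service

At the start of a $j$-slot, define the state
$$Y_x^j=\begin{cases}0&\text{if }V_x\le\Theta_j\text{ and }x\text{ was calm in the preceding }j\text{-slot},\\1&\text{if }V_x\le\Theta_j\text{ and it was not},\\1+\lceil4V_x/T_j\rceil&\text{if }V_x>\Theta_j.\end{cases}$$
Every site is *calm* in every $0$-slot. A site is calm in a $(j+1)$-slot if $V_x\le T_{j+1}$ throughout, and $Y_x^j=0$ at the start of all but at most $17\varepsilon_j\tau_j$ of its $j$-slots.

A $j$-cell $C$ is *ready* in $I$ if $Z_C^j(I)=0$ and all its sites have $Y_x^j=0$ at the start of $I$.

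**Claim.** Let $C$ be ready in the $j$-slot $I$, and let $x\in C'\sim C$.

- **(A)** If all requests in service at $x$ during $I$ have $h\le R_{j+1}$, then $\Delta_x(I)\ge(1-s_j)T_j$.
- **(B)** Suppose $z_x^j(I)=0$. If $V_x\le T_j/4$ at the start of $I$, then $V_x\le\Theta_j$ at its end. If $V_x\le\Theta_j$ at the start, then $x$ is calm in $I$.

At level $0$, the sites of $C$ are idle throughout $I$. By (C4), $V_x$ decreases at rate at least $2$ whenever $x$ serves a request with $h\le R_1$. This gives (A) and (B).

Assume the claim at level $j$, and write $\lambda=\varepsilon_j\tau_j\ge1$.

*The states obey the auxiliary recursion.* Over any $j$-slot, (10) shows that
$$Y_x^j\text{ increases by at most }2+z_x^j.\tag{12}$$
Suppose further that $z_x^j=0$, that $V_x\le T_{j+1}$ throughout the slot, and that $x$ lies in a cell equal or adjacent to a ready cell. Then
$$\text{the new state is at most }(Y_x^j-1)_+.\tag{13}$$

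For $Y_x^j\le2$, this is (B). For $Y_x^j\ge3$, there are two cases. If the queue empties during the slot, it ends with $V_x\le A_x\le T_j/4$. If it does not, (A) and (10) show that $V_x$ falls by at least $T_j/2$. Both cases give (13).

*Most slots are quiet.* Let the $(j+1)$-cell $C$ be ready in $I$. All its sites were calm in $I^-$, and $17\varepsilon_j|C|<1$. So at the start of some $j$-slot of $I^-$, they all have $Y_x^j=0$.

Their backlogs are at most $T_{j+1}$ throughout $I^-\cup I$, by calmness and (10). From that time on, (12) and (13) show that the test process dominates $\max_{x\in u}Y_x^j$ for each $u\in\mathcal F(C)$. Consequently,
$$\text{in every quiet }j\text{-slot of }I\text{, all cells of }\mathcal F(C)\text{ are ready.}\tag{14}$$
At most $\lambda$ of the $j$-slots of $I$ are not quiet.

*Proof of (A) at level $j+1$.* First suppose that all requests in service at $x$ have $h\le R_{j+1}$. By (C2), (14) and (A) at level $j$,
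$$\Delta_x(I)\ge(1-\varepsilon_j)(1-s_j)T_{j+1}\ge(1-s_{j+1})T_{j+1}.\tag{15}$$

This applies to every $y\in C$. Its initial backlog is at most $2\varepsilon_jT_{j+1}$, and its arrivals bring at most $s_{j+1}T_{j+1}$. Hence $y$ is busy for at most a fraction $4s_{j+1}$ of $I$.

Now suppose that $x$ serves a request with $R_{j+1}<h\le R_{j+2}$ during $I$. If this service starts or ends in $I$, the lost token gives a credit of at least $T_{j+1}$.

Otherwise the request is in service throughout $I$. By (C3) and Markov's inequality in time, the busy sites of $C$ contribute at most
$$8s_{j+1}\big((\Lambda+\delta)h^2+K_0\big)\le\delta h^2+K_0$$
to the sum in (2) during at least half of $I$. By (C4), the whole sum is at most $\gamma_1h^2+2K_0$ at those times. So $V_x$ decreases at rate at least $2$ during half of $I$, and again $\Delta_x(I)\ge T_{j+1}$.

*Proof of (B) at level $j+1$.* Here $V_x\le T_{j+1}$ throughout $I$. Call a $j$-slot of $I$ *useful* if it is quiet and $z_x^j=0$. At most $2\lambda$ slots are not useful. By (12), they increase $Y_x^j$ by at most $5\lambda$ in total. In useful slots, (13) applies.

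By (15), the credit exceeds the initial backlog plus the arrivals, so $x$ is idle at some time. At the end of the $j$-slot containing that time, $Y_x^j\le2+z_x^j$. Therefore $Y_x^j\le2+5\lambda$ at the end of $I$, where
$$V_x\le(2+5\lambda)T_j/4\le2\lambda T_j=\Theta_{j+1}.$$

If $V_x\le\Theta_{j+1}$ initially, then $Y_x^j\le2+8\lambda\le10\lambda$ initially. At most $15\lambda$ useful slots can then start with $Y_x^j\ge1$. So at most $17\lambda$ slots in total do, and $x$ is calm. This proves the claim.

### 5) Tightness

Fix $t\ge0$ and $j$, and take $J>j$ with $T_J>t$. All states are zero at time $0$. By (11), the cell $C_J$ of (C5) is ready in $[0,T_J)$ with probability at least $1-\mu_J$.

For $j\le i<J$, consider the test process of $C_{i+1}$ for the $(i+1)$-slot containing $t$. By Lemma 4(a), the $i$-slot containing $t$ is quiet for it with probability at least $1-\mu_i^{c_0}$.

If all these events occur, repeated use of (14) shows that $C_j$ is ready in the $j$-slot containing $t$. In that case,
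$$Q_0(t)\le V_0(t)\le\Theta_j+s_jT_j\le T_j.$$
Letting $J\to\infty$ gives
$$\sup_{t\ge0}\mathbb P\big(Q_0(t)>T_j\big)\le\sum_{i\ge j}\mu_i^{c_0}.$$
The right side tends to zero as $j\to\infty$. The typical client is therefore stable on the event of Lemma 3, which has probability at least $1-\varepsilon$. ∎

## References

[1] R. Amer, H. ElSawy, M. M. Butt, E. A. Jorswieck, M. Bennis, and N. Marchetti, "Optimized caching and spectrum partitioning for D2D enabled cellular systems with clustered devices," *IEEE Trans. Commun.*, 2020, arXiv:2003.10809.

[2] M. Afshang, H. S. Dhillon, and P. H. J. Chong, "Modeling and performance analysis of clustered device-to-device networks," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[3] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015.

[4] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

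[5] Y. Zhong, M. Haenggi, T. Q. S. Quek, and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, vol. 64, 2016.

[6] H. H. Yang, T. Q. S. Quek, and H. V. Poor, "A unified framework for SINR analysis in Poisson networks with traffic dynamics," arXiv:2007.10821.

[7] A. Sankararaman and F. Baccelli, "Spatial birth-death wireless networks," arXiv:1604.07884.

[8] A. Sankararaman, F. Baccelli, and S. Foss, "Interference queueing networks on grids," arXiv:1710.09797.

[9] A. AlAmmouri, J. G. Andrews, and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683.

[10] S. Foss, T. Konstantopoulos, and T. Mountford, "Power law condition for stability of Poisson hail," arXiv:1410.0911.

[11] F. Baccelli and B. Błaszczyszyn, "A new phase transition for local delays in MANETs," in *Proc. IEEE INFOCOM*, 2010, arXiv:1002.0855.

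[12] M. Haenggi, "The local delay in Poisson networks," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*. Dekker, 1980.

[14] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, vol. 32, 1986.

[15] P. Balister, B. Bollobás, M. Przykucki, and P. Smith, "Subcritical $\mathcal U$-bootstrap percolation models have non-trivial phase transitions," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

[16] G. H. Fredrickson and H. C. Andersen, "Kinetic Ising model of the glass transition," *Phys. Rev. Lett.*, vol. 53, 1984.

[17] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.
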